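# Optimal Prior-Free Permissionless Rebates: the Exact Max-min Ratio and a Pareto-Optimal Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A builder who returns Maximal Extractable Value (MEV) to the users that create it must expect them to appear under several identities. Consider symmetric, Sybil-proof rebate operators that run no deficit and depend only on marginal contributions. For monotone games with $n$ players, Mazorra and Della Penna placed the best worst-case fraction that such an operator can return between $1/2^{n-1}$ and $n/2^{n-1}$. We prove that it is exactly $n/2^{n-1}$. Our operator is explicit and strongly monotonic, and it resists every Sybil strategy that keeps the game monotone. Among the operators above that resist all these strategies, it is Pareto-optimal, and none is best on every game. On monotone games of fixed interaction order $d\ge3$, it guarantees a fraction $\Theta(n^{-\lfloor (d-1)/2\rfloor})$, which is the optimal rate in that class.

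## 1 Introduction

Transactions and liquidity positions often create more MEV together than apart. A rebate mechanism has to decide how much of this joint value goes back to each contributor. The Shapley value distributes all of it according to marginal contributions. When identities are free, however, a user can raise her Shapley payment by spreading her contribution over several addresses.

Mazorra and Della Penna [1] asked how much can be returned once this incentive is removed. Their main theorem [1, Theorem 11] gives an operator $\psi$ that returns a fraction $1/2^{n-1}$ of the value in the worst case, against an upper bound of $n/2^{n-1}$. They conjectured that $\psi$ is not Pareto-optimal and left open the construction of a Pareto-optimal operator.

We close the gap and settle both questions with one operator. It considers every way of grouping a player's opponents, computes an expected marginal contribution for each grouping, and pays the smallest. Section 2 illustrates it on liquidity providers, Section 3 fixes the model, and Section 4 states the results. The longer proofs are in the appendix.

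### 1.1 Related work

The closest work is [1], from which we take the model, the axioms and the upper bound $n/2^{n-1}$. That bound goes back to [2, Proposition 3], where a fixed reward is shared by giving each identity a fraction $1/2^{n-1}$. This equal-shares rule also pays identities that contribute nothing, and it violates marginality. The issue is whether marginality costs anything further.

In cooperative game theory, Young [3] characterized the Shapley value through marginal contributions. Lehrer [4], Nowak [5] and Casajus [6] characterized the Banzhaf value through mergers of two players. Knudsen and Østerdal [7] gave possibility and impossibility results for rules that resist merging or splitting.

The expectations that we minimize are not new. They are Straffin's partial homogeneity indices [8], extended from voting games to general games. Our contribution is the analysis of their minimum. We also borrow the device of making players interchangeable while preserving one player's marginal contributions, which is used in proofs of Young's theorem [3, 9].

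Recent Sybil-resistant versions of the Shapley value use additional information. Burnat and Davidson [10] cluster submissions using similarity or provenance evidence. Sarenche and Liu [11] obtain Bayesian guarantees for a capped Shapley auction among searchers. Our operator sees only the reported game and uses no prior.

### 1.2 Our contributions

All games are monotone and all payments are nonnegative. Let $\mathcal G$ be the class of operators satisfying symmetry, marginality, no deficit and general Sybil-proofness. Its members need not be linear or continuous.

- **Exact max-min rebate.** We construct $\Lambda\in\mathcal G$ that pays every player at least $n/2^{n-1}$ times her Shapley value. This improves the guarantee of [1] by a factor $n$ and meets the upper bound for every $n$.
- **Domination of $\psi$.** The operator $\Lambda$ returns at least as much as $\psi$ in every game, and sometimes strictly more. It is also $1$-separable, which $\psi$ is not.
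- **Pareto-optimality.** An operator in $\mathcal G$ that returns at least as much as $\Lambda$ in every game equals $\Lambda$. No operator in $\mathcal G$ is best in every game, but $\Lambda$ is the largest anonymous concave one, player by player.
- **Polynomial rates for bounded interactions.** On games of fixed order $d\ge3$, the optimal worst-case fraction in $\mathcal G$ is $\Theta(n^{-\lfloor(d-1)/2\rfloor})$. The operator $\Lambda$ attains this rate without knowing $d$.

## 2 Example: rebates for cyclic arbitrage

Suppose that a block contains ten unrelated arbitrage cycles, each worth one unit. Every cycle runs through three pools, and the thirty pools have different providers. The operator $\psi$ returns at most a fraction $30/2^{29}<10^{-7}$ of the value.

The Banzhaf value pays each provider $1/4$, the probability that her two partners are present when each appears on a fair coin toss. This rule can be manipulated. A provider can place her liquidity behind three identities and release it when any two are present. Each identity is then pivotal with probability $\frac12\cdot\frac14$, and she collects $3/8$.

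Now let the other two of these identities appear with a common probability $t$, drawn uniformly from $[0,1]$. Exactly one of them is present with probability $1/3$. Each identity is then worth $\frac13\cdot\frac14$, and the attack gains nothing.

The builder does not know which identities belong together, so $\Lambda$ tries every grouping and pays the minimum. It still pays each honest provider $1/4$, and so returns three quarters of the value in the block.

## 3 Preliminaries

A *game* consists of a finite nonempty set $N$ of identities, with $n=|N|$, and a monotone function $v:2^N\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. We write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$. For $K\subseteq N$ and $T\subseteq N\setminus K$, let
$$D_Kv(T)=v(T\cup K)-v(T),\qquad D_iv=D_{\{i\}}v.$$
Player $i$ is *null* if $D_iv=0$. Players $i,j$ are *interchangeable* if $v(T+i)=v(T+j)$ for all $T\subseteq N-i-j$.

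The unanimity game of a nonempty set $R$ is $w_R(S)=\mathbf 1[R\subseteq S]$. Every game has a unique expansion $v=\sum_Rc_Rw_R$. It has *order at most $d$* if $c_R=0$ whenever $|R|>d$.

An *operator* $\varphi$ assigns a payment $\varphi_i(v)\ge0$ to every player of every game. Its welfare is $W(\varphi,v)=\sum_i\varphi_i(v)$. We denote the Shapley value by $\phi$ and the Banzhaf value by $\beta$. The following properties are those of [1].

- **Symmetry (S).** Interchangeable players are paid equally.
- **Marginality (M).** For games on the same players, $D_iv=D_iw$ implies $\varphi_i(v)=\varphi_i(w)$.
- **Strong monotonicity (SM).** For games on the same players, $D_iv\ge D_iw$ implies $\varphi_i(v)\ge\varphi_i(w)$.
- **No deficit (ND).** $W(\varphi,v)\le v(N)$.
- **General Sybil-proofness (GSP).** For $i\in K\subseteq N$, let $v^K$ be the game in which $K$ is merged into the identity $i$. Thus $v^K(T)=v(T)$ and $v^K(T+i)=v(T\cup K)$ for $T\subseteq N\setminus K$. We require $\sum_{j\in K}\varphi_j(v)\le\varphi_i(v^K)$.
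- **Sybil-proofness (SP).** The same inequality is required only for copies, where any member of $K$ can replace all of $K$, and for splits, where $K$ contributes only when complete.
- **Sybil-proof optimality (SPO).** $\varphi_i(w_R)$ equals $2^{1-|R|}$ for $i\in R$ and $0$ otherwise.
- **$\alpha$-separability.** $\varphi_i(v)\ge\alpha\min_SD_iv(S)$.

The class $\mathcal G$ is defined by (S), (M), (GSP) and (ND). The class $\mathcal M$ of [1] is defined by (S), (M), (SPO) and (ND).

An operator is *anonymous* if it commutes with permutations of $N$. It is *concave* if each $\varphi_i$ is concave on the games with player set $N$.

Let $\rho_n(\varphi)$ be the infimum of $W(\varphi,v)/v(N)$ over $n$-player games with $v(N)>0$. Let $\rho_{n,d}(\varphi)$ be the same infimum over games of order at most $d$.

## 4 Optimal Sybil-proof rebates

### 4.1 The envelope operator

Let $\pi$ be a partition of a finite set $M$. For each block $B\in\pi$, draw an independent uniform $t_B\in[0,1]$. Then include each member of $B$ independently with probability $t_B$. By the beta integral, the resulting random subset has law
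$$\mu_\pi(S)=\prod_{B\in\pi}\sigma_B(S\cap B),\qquad \sigma_B(A)=\frac1{(|B|+1)\binom{|B|}{|A|}}.$$
Write $E_\pi f=\sum_S\mu_\pi(S)f(S)$. Empty blocks are always omitted, and $E_\pi f=f(\emptyset)$ if $M=\emptyset$.

Two facts follow from the construction. For each block $B$, the number $|S\cap B|$ is uniform on $\{0,\dots,|B|\}$. For $M'\subseteq M$, the law of $S\cap M'$ is given by the restriction of $\pi$ to $M'$.

**Definition 1.** The *envelope operator* is
$$\Lambda_i(v)=\min\{E_\pi D_iv:\ \pi\text{ a partition of }N-i\}.$$
A minimizing partition is called *optimal for $i$*.

The partition with one block gives $\phi_i(v)$, and the partition into singletons gives $\beta_i(v)$. Sybil-proofness comes from the next identity.

**Lemma 2.** For nonempty $K\subseteq N$ and every partition $\tau$ of $N\setminus K$,
$$\sum_{j\in K}E_{\tau\cup\{K-j\}}D_jv=E_\tau D_Kv.$$

*Proof.* Fix $T\subseteq N\setminus K$. The sum $\sum_{S\subseteq K-j}\sigma_{K-j}(S)D_jv(S\cup T)$ is the Shapley value of $j$ in the game $S\mapsto v(S\cup T)-v(T)$ on $K$. These values add up to $D_Kv(T)$. Now average over $T\sim\mu_\tau$. ∎

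### 4.2 The exact max-min ratio

**Theorem 3.** The operator $\Lambda$ satisfies (S), (SM), (GSP), (ND), (SPO) and $1$-separability. It is anonymous and concave, and deleting a null player does not change the other payments. For every $n$-player game and every player $i$,
$$\frac n{2^{n-1}}\,\phi_i(v)\le\Lambda_i(v)\le\min\{\phi_i(v),\beta_i(v)\}.$$
For every $n\ge1$,
$$\max_{\varphi\in\mathcal G}\rho_n(\varphi)=\max_{\varphi\in\mathcal M}\rho_n(\varphi)=\rho_n(\Lambda)=\frac n{2^{n-1}}.$$
The maximum is the same over all operators satisfying (S), (SP) and (ND).

So marginality, strong monotonicity and separability together cost nothing in the worst case.

By [1, Proposition 12], $W(\psi,v)\le n2^{1-n}v(N)$ in every game. The worst case of $\Lambda$ is therefore at least as good as the best case of $\psi$. Since $\Lambda\in\mathcal M$, the first part of the next corollary confirms the conjecture of [1].

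**Corollary 4.**

1. $W(\Lambda,v)\ge W(\psi,v)$ for every game. The inequality is strict for nonzero additive games with $n\ge3$.
2. If $v$ is a sum of monotone games, each with at most $d$ non-null players, then $W(\Lambda,v)\ge d\,2^{1-d}v(N)$.

If only the worst-case ratio matters, a simpler rule suffices.

**Proposition 5.** The operator $\lambda(v)=n2^{1-n}\phi(v)$ belongs to $\mathcal G$ and satisfies (SM).

To implement $\lambda$ in expectation, draw a uniformly random order of the players. Pay each player $n2^{1-n}$ times her marginal contribution to her predecessors. This uses $n$ evaluations of $v$ and always pays exactly $n2^{1-n}v(N)$ in total. It resists general Sybil strategies of risk-neutral players, provided the order is drawn after the reports.

### 4.3 Pareto-optimality

The terms in Definition 1 also bound other operators from above.

**Proposition 6.** Let $\varphi\in\mathcal G$.

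1. Let $\pi$ be a partition of $N-i$. If $D_iv(S)$ depends only on the numbers $|S\cap B|$ for $B\in\pi$, then $\varphi_i(v)\le E_\pi D_iv$. In particular, $\varphi_i(v)\le\beta_i(v)$ in every game.
2. If $\varphi$ is anonymous and concave, then $\varphi_i(v)\le\Lambda_i(v)$ for all $v$ and $i$.

The next theorem needs neither anonymity nor concavity. It compares only total payments, so a competing operator is free to move money between players.

**Theorem 7.** If $\varphi\in\mathcal G$ and $W(\varphi,v)\ge W(\Lambda,v)$ for every game $v$, then $\varphi=\Lambda$.

Thus $\Lambda$ is Pareto-optimal in $\mathcal G$ in the usual sense of being undominated. The definition written in [1] can also be read as asking for an operator with the largest welfare in every game. In $\mathcal G$, this stronger requirement is impossible.

**Proposition 8.** On games with at most three players, $\Lambda$ maximizes welfare over $\mathcal G$. There are a strongly monotonic $\chi\in\mathcal G$ and a four-player game $v$ with $W(\chi,v)>W(\Lambda,v)$. Consequently, no operator in $\mathcal G$ maximizes welfare over $\mathcal G$ on all games.

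### 4.4 Games of bounded order

The worst case in Theorem 3 is a game in which all $n$ players interact at once. We now bound the size of the interactions, allowing coefficients $c_R$ of either sign. Sybil strategies remain unrestricted and may produce monotone games of higher order.

**Theorem 9.** On games of order at most $2$, $\Lambda=\phi$, so the whole value is returned. For $3\le d\le n$ and $r=\lfloor(d-1)/2\rfloor$,
$$\Big(\frac r{61n}\Big)^r\le\rho_{n,d}(\Lambda)\le\sup_{\varphi\in\mathcal G}\rho_{n,d}(\varphi)\le\Big(\frac{5r}n\Big)^r.$$

## 5 Discussion & Open questions

The envelope operator attains the exact max-min ratio, is undominated in $\mathcal G$, and has the optimal rate in $\mathcal G$ for every fixed interaction order. It can also be used in the order flow mechanism of [1] for non-conflicting bundles, which includes every bundle and pays the rebates. The guaranteed total rebate there becomes $n2^{1-n}v(N)$.

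Several questions remain. We give no efficient algorithm for $\Lambda$, and the sampling rule after Proposition 5 keeps the max-min ratio but loses Pareto-optimality. Proposition 6, Theorem 7 and the upper bound in Theorem 9 use general Sybil strategies, so better operators may exist against copies and splits alone. We also leave open the exact constants in Theorem 9 and a description of all undominated operators.

## Appendix

### A. Proofs for Section 4.2

**Proof of Theorem 3.** Each map $v\mapsto E_\pi D_iv$ is linear and averages the marginal contributions of $i$. Their minimum is therefore nonnegative, concave, strongly monotonic and $1$-separable. The definition is invariant under renaming, which gives anonymity and (S).

If $l\ne i$ is null, then $D_iv(S)=D_iv(S-l)$. So $E_\pi D_iv$ depends only on the restriction of $\pi$ to $N-i-l$. Every partition of that set is such a restriction, so deleting $l$ preserves $\Lambda_i$.

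*(GSP) and (ND).* Let $\tau$ be optimal for $i$ in $v^K$. Since $D_iv^K=D_Kv$, Lemma 2 gives
$$\sum_{j\in K}\Lambda_j(v)\le\sum_{j\in K}E_{\tau\cup\{K-j\}}D_jv=E_\tau D_Kv=\Lambda_i(v^K).$$
The case $K=N$ is (ND).

*(SPO).* Players outside $R$ are null in $w_R$ and receive $0$. For $i\in R$, the inequality $k+1\le2^k$ gives
$$E_\pi D_iw_R=\prod_{B\in\pi}\frac1{|B\cap R|+1}\ge2^{1-|R|},$$
with equality for the partition into singletons.

*Comparison with the Shapley value.* The upper bound on $\Lambda_i$ holds by definition. For a partition $\pi$ of $N-i$ and $S\subseteq N-i$,
$$\prod_{B\in\pi}(|B|+1)\le2^{n-1},\qquad\prod_{B\in\pi}\binom{|B|}{|S\cap B|}\le\binom{n-1}{|S|}.$$
The second inequality holds because the product counts some of the subsets of $N-i$ of size $|S|$. Hence $\mu_\pi(S)\ge n2^{1-n}\sigma_{N-i}(S)$. Since $D_iv\ge0$, we get $\Lambda_i(v)\ge n2^{1-n}\phi_i(v)$. Summing over $i$ gives $\rho_n(\Lambda)\ge n2^{1-n}$.

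*Upper bound.* This is the argument of [1, 2]. The game $w_{N+j}$ is a split of $w_N$. Under (S) and (SP), its common payment is at most half the common payment in $w_N$. By (ND), the payment with one player is at most $1$. Thus $W(\varphi,w_N)\le n2^{1-n}$. For $\varphi\in\mathcal M$, the same bound follows from (SPO). ∎

**Proof of Corollary 4.** We have $W(\Lambda,v)\ge n2^{1-n}v(N)\ge W(\psi,v)$. On additive games $W(\Lambda,v)=v(N)$, which gives strictness for $n\ge3$.

As a minimum of linear maps, $\Lambda_i$ satisfies $\Lambda_i(v+w)\ge\Lambda_i(v)+\Lambda_i(w)$. For the second claim, delete the null players from each nonzero summand and apply Theorem 3. The claim follows because $k2^{1-k}$ is nonincreasing on the positive integers. ∎

**Proof of Proposition 5.** Only (GSP) needs proof. Let $k=|K|$, $M=N\setminus K$ and $m=n-k$. For $j\in K$, $S\subseteq K-j$ and $T\subseteq M$, the same two counting inequalities give
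$$\frac1{2^{n-1}\binom{n-1}{|S|+|T|}}\le\frac1{k\binom{k-1}{|S|}}\cdot\frac1{2^m\binom m{|T|}}.$$
Therefore $\lambda_j(v)\le(m+1)2^{-m}E_{\{M,K-j\}}D_jv$. By Lemma 2, the right sides sum to $\lambda_i(v^K)$. ∎

### B. Proofs for Section 4.3

**Lemma 10.** Let $\emptyset\ne B\subseteq N-i$ and $K=B+i$. Suppose that $D_iv(S\cup T)=g_{|S|}(T)$ for all $S\subseteq B$ and $T\subseteq N\setminus K$. Then there is a game $w$ on $N$ with $D_iw=D_iv$ in which all members of $K$ are interchangeable. The merged game $u=w^K$ has $D_iu=g_0+\dots+g_{|B|}$. For every $\varphi\in\mathcal G$ and every partition $\tau$ of $N\setminus K$,
$$|K|\,\varphi_i(v)\le\varphi_i(u),\qquad E_\tau D_iu=|K|\,E_{\tau\cup\{B\}}D_iv.\tag{1}$$

The hypothesis always holds when $|B|=1$.

*Proof.* Put $C=|K|v(N)$. For $S\subseteq K$ and $T\subseteq N\setminus K$, define
$$w(S\cup T)=C|T|+\sum_{s=0}^{|S|-1}g_s(T).$$
Adding a member of $K$ adds a nonnegative term. Adding any other player adds $C$ and changes a sum that always lies in $[0,C]$. So $w$ is monotone, and $w(\emptyset)=0$.

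Interchangeability and the formulas for $D_iw$ and $D_iu$ follow from the definition. The first part of (1) follows from (M), (S) and (GSP). The second holds because $|S\cap B|$ is uniform on $|K|$ values and independent of the other blocks. ∎

**Proof of Proposition 6.** For the first claim, use induction on the number of blocks. With no blocks, $n=1$ and the claim is (ND). Otherwise write $\pi=\tau\cup\{B\}$ and apply Lemma 10. The function $D_iu$ depends only on the counts in the blocks of $\tau$. By induction $\varphi_i(u)\le E_\tau D_iu$, and (1) gives the claim. The partition into singletons satisfies the hypothesis in every game, so $\varphi\le\beta$.

For the second claim, let $\pi$ be optimal for $i$. Let $\bar v$ be the average of $v$ over all permutations that fix $i$ and preserve each block. These permutations preserve $\mu_\pi$. Anonymity, concavity and the first claim give
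$$\varphi_i(v)\le\varphi_i(\bar v)\le E_\pi D_i\bar v=E_\pi D_iv=\Lambda_i(v).\qquad∎$$

**Lemma 11.** If $n\le3$ and $\varphi\in\mathcal G$, then $W(\varphi,v)\le W(\Lambda,v)$.

*Proof.* For $n\le2$ we have $\Lambda=\beta=\phi$. For $n=3$ we have $\Lambda_i=\min\{\phi_i,\beta_i\}$, and $\phi_i(v)-\beta_i(v)=c_N/12$ does not depend on $i$. So the vector $\Lambda(v)$ equals either $\phi(v)$ or $\beta(v)$. Apply (ND) in the first case and Proposition 6 in the second. ∎

**Proof of Theorem 7.** Put $\delta=\varphi-\Lambda$. Then $\delta$ satisfies (S) and (M), and $\sum_j\delta_j(v)\ge0$ in every game. We prove $\delta=0$ by induction on $n$.

*Base cases.* For $n\le2$, Proposition 6 gives $\delta\le0$, so $\delta=0$. For $n=3$, Lemma 11 gives $\sum_j\delta_j(v)=0$, and we argue in three stages.

- If all players are interchangeable, (S) gives $\delta(v)=0$.
- Suppose that $j,k$ are interchangeable and $i$ is the third player. Lemma 10 with $B=\{j,k\}$ gives a game of the previous kind with the same $D_i$. So $\delta_i(v)=0$, and then $\delta_j(v)=\delta_k(v)=0$.
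- For arbitrary $v$ and $i$, Lemma 10 with $|B|=1$ gives a game with two interchangeable players and the same $D_i$. So $\delta_i(v)=0$.

Now let $n\ge4$, and assume $\varphi=\Lambda$ on all games with fewer players.

*Step 1: if a player $j$ of an $n$-player game $v$ has an optimal partition with a singleton block, then $\delta_j(v)\le0$.* Write the partition as $\tau\cup\{B\}$ with $|B|=1$. Lemma 10 and the induction hypothesis give
$$2\varphi_j(v)\le\varphi_j(u)=\Lambda_j(u)\le E_\tau D_ju=2\Lambda_j(v).$$

*Step 2: controlling the partitions of the other players.* Fix an $n$-player game $v$ and a player $i$. Put $M=N-i$ and choose $L>v(N)$. Given numbers $s_R\in\{-1,0,1\}$ indexed by the three-element sets $R\subseteq M$, define
$$y(S)=n^2|S\cap M|+\sum_Rs_Rw_R(S),\qquad v'=v+12L\,y.$$
Each player lies in fewer than $n^2$ triples, so $y$ and $v'$ are monotone. Player $i$ is null in $y$, so $D_iv'=D_iv$ and $\delta_i(v')=\delta_i(v)$.

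Write $k\sim_\tau l$ when $k$ and $l$ share a block of $\tau$. Under $\mu_\tau$, two distinct players are both present with probability $1/3$ if they share a block, and $1/4$ otherwise. So, for $j\in M$ and a partition $\tau$ of $N-j$,
$$E_\tau D_jv'=E_\tau D_jv+L\sum_{\substack{\{k,l\}\subseteq M-j\\ k\sim_\tau l}}s_{\{j,k,l\}}+C_j,\tag{2}$$
where the sum runs over two-element sets and $C_j$ does not depend on $\tau$. The sum is an integer and $0\le E_\tau D_jv<L$. Hence every partition that is optimal for $j$ in $v'$ minimizes that sum.

*Step 3: $\delta_i(v)\ge0$.* Take every $s_R=1$. An optimal partition for $j\in M$ in $v'$ places all members of $M-j$ in different blocks. There are at least two such members, and at most one shares a block with $i$. So the partition has a singleton block.

Step 1 gives $\delta_j(v')\le0$ for all $j\in M$. Since the coordinates of $\delta(v')$ have nonnegative sum, $\delta_i(v)=\delta_i(v')\ge0$. As $v$ and $i$ were arbitrary, $\delta\ge0$ on all $n$-player games.

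*Step 4: $\delta_i(v)=0$.* Let $\pi$ be optimal for $i$ in $v$. Choose $B\in\pi$, and put $K=B+i$ and $\pi_0=\pi\setminus\{B\}$. Set $s_R=0$ if $R\cap B=\emptyset$. For $R=\{j,k,l\}$ with $j\in B$, set
$$s_R=\begin{cases}-1&\text{if }k\sim_\pi l,\\ +1&\text{otherwise.}\end{cases}$$
This does not depend on the choice of $j\in R\cap B$. Every choice gives $+1$ when $|R\cap B|=2$, and every choice gives $-1$ when $R\subseteq B$. Let $v'$ be the resulting game.

We claim that $\pi_0\cup\{K-j\}$ is optimal for $j$ in $v'$, for every $j\in K$. For $j=i$ this partition is $\pi$, so let $j\in B$. The partitions that minimize the sum in (2) are exactly those that agree with $\pi$ on $M-j$. It remains to minimize $E_\tau D_jv$ among them.

For such a $\tau$, let $\tau^*$ be the partition of $M$ obtained by renaming $i$ as $j$. For $T\subseteq M-j$,
$$D_jv(T)-D_iv(T)=D_jv(T+i)-D_iv(T+j)=v(T+j)-v(T+i).$$
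Thus $E_\tau D_jv-E_{\tau^*}D_iv$ is the expectation of $v(T+j)-v(T+i)$ under the restriction of $\pi$ to $M-j$. This does not depend on $\tau$. By the choice of $\pi$, the quantity $E_{\tau^*}D_iv$ is minimized at $\tau^*=\pi$, that is, at $\tau=\pi_0\cup\{K-j\}$. This proves the claim.

Since $|K|\ge2$, the induction hypothesis applies to $(v')^K$. The claim, Lemma 2 and (GSP) give
$$\sum_{j\in K}\Lambda_j(v')=E_{\pi_0}D_Kv'\ge\Lambda_i\big((v')^K\big)=\varphi_i\big((v')^K\big)\ge\sum_{j\in K}\varphi_j(v').$$
So $\sum_{j\in K}\delta_j(v')\le0$. Every term is nonnegative by Step 3, and hence $\delta_i(v)=\delta_i(v')=0$. ∎

**Proof of Proposition 8.** The first claim is Lemma 11. An operator that maximized welfare on all games would equal $\Lambda$ by Theorem 7. So it suffices to construct $\chi$.

On the subsets of a three-element set, let $h(S)=\mathbf 1[|S|=2]$. For a pair $P$, let $h_P(S)=h(S)+2\cdot\mathbf 1[P\subseteq S]$. Their expectations are as follows.

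| Partition $\pi$ | $E_\pi h$ | $E_\pi h_P$ |
|---|---|---|
| One block | $1/4$ | $11/12$ |
| $P$ and a singleton | $1/3$ | $1$ |
| Another pair and a singleton | $1/3$ | $5/6$ |
| Three singletons | $3/8$ | $7/8$ |

Set $\chi=\phi$ for $n\le2$ and $\chi=0$ for $n\ge5$. In a four-player game $w$, set
$$\chi_j(w)=\begin{cases}17/20&\text{if }D_jw\ge h_P\text{ for some pair }P,\\ 1/4&\text{if this fails but }D_jw\ge h,\\ 0&\text{otherwise.}\end{cases}$$
In a three-player game $u$, let $\chi_p(u)$ be the maximum of $\chi_j(w)+\chi_k(w)$ over games $w$ on $(N-p)\cup\{j,k\}$ with $D_{\{j,k\}}w\le D_pu$. Here $j,k$ are two new names. The maximum exists because $w=0$ is admissible and only finitely many sums occur.

The operator $\chi$ is invariant under renaming and strongly monotonic. For $v(S)=\mathbf 1[|S|\ge3]+2w_{\{1,2,3\}}(S)$ on four players, the table gives
$$W(\chi,v)=3\cdot\tfrac{17}{20}+\tfrac14>3\cdot\tfrac56+\tfrac14=W(\Lambda,v).$$

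It remains to prove (GSP), which includes (ND) as the case $K=N$. By Lemma 2, $\beta_j+\beta_k$ is the uniform average of $D_{\{j,k\}}$. The table gives $\chi\le\min\{\phi,\beta\}$ for four players, and it follows that $\chi\le\beta$ for three players. These bounds handle the mergers from four players to one and from three to two. Mergers from four to three, from two to one, and from five or more players satisfy (GSP) by definition. Two cases remain.

Call a player *paid* if her payment is positive. In a four-player game $w$, put $a_{jl}=E_{\{\{l\},N-j-l\}}D_jw$. Write $j\to l$ if $D_jw\ge h_P$ for some $P\ni l$. For a paid player $j$, the table gives
$$\chi_j(w)\le a_{jl}+\tfrac1{60}\ \text{ if }j\to l,\qquad\chi_j(w)\le a_{jl}-\tfrac1{12}\ \text{ otherwise.}\tag{3}$$

*From four players to two.* Let $K=N-l=\{j,k,x\}$. By Lemma 2, the merged player receives
$$A=\tfrac12\big(D_Kw(\emptyset)+D_Kw(\{l\})\big)=a_{jl}+a_{kl}+a_{xl}.$$

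- Suppose that some member, say $x$, is unpaid. The other two receive at most the uniform average of $D_{\{j,k\}}w$. This is at most $A$, because $D_{\{j,k\}}w(T)\le D_Kw(T-x)$.
- Suppose that all are paid and some member has no arrow to $l$. By (3), they receive at most $A+\frac2{60}-\frac1{12}<A$.
- Suppose that all have arrows to $l$. Name them so that $D_jw\ge h_{\{l,k\}}$. Then $D_Kw(\{l\})\ge D_jw(\{l,k\})+D_xw(\{l,k,j\})\ge3+2$, and $D_Kw(\emptyset)\ge D_jw(\{k,x\})\ge1$. So $A\ge3>3\cdot\frac{17}{20}$.

*From three players to one.* Let $u$ be a three-player game. If some player is unpaid, the other two receive at most the sum of their Banzhaf values, which is at most $u(N)$. So assume that all are paid.

For each player $p$, fix a game $w$ attaining the maximum that defines $\chi_p(u)$. By Lemma 2, $\phi_p(u)\ge a_{jk}+a_{kj}$. Call $p$ *tight* if $j\to k$ and $k\to j$ in $w$. For tight $p$, (3) gives $\chi_p(u)\le\phi_p(u)+\frac1{30}$.

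If $p$ is not tight, then $\chi_p(u)\le\phi_p(u)-\frac1{15}$. This follows from (3) unless exactly one of the two identities, say $j$, is paid and $j\to k$. In that case write $N-p=\{q,x\}$ with $D_jw\ge h_{\{k,q\}}$. Then $D_pu(\{q\})\ge3$ and $D_pu(\{q,x\})\ge2$, so $\phi_p(u)\ge\frac36+\frac23>\frac{17}{20}+\frac1{15}$.

Hence, if some player is not tight, $W(\chi,u)\le u(N)+\frac2{30}-\frac1{15}=u(N)$.

Finally, suppose that all three players are tight. Each $p$, with $N-p=\{q,x\}$, satisfies
$$D_pu(\{q,x\})\ge D_kw(\{q,x\})+D_jw(\{k,q,x\})\ge1+2.$$
Fix $p$ and name the other two players so that $D_jw\ge h_{\{k,q\}}$. Then
$$u(N)\ge D_pu(\{q\})+D_xu(\{p,q\})\ge6>6\cdot\tfrac{17}{20}=W(\chi,u).\qquad∎$$

### C. Proof of Theorem 9

Under every $\mu_\pi$, each identity is present with probability $1/2$. If $v$ has order at most $2$, then $D_iv$ is affine in the membership indicators. All partitions then give the same expectation, so $\Lambda=\phi$.

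*Lower bound.* We use the following inequality [12, Theorem 9.22]: a function $F:\{-1,1\}^m\to\mathbb R$ of degree at most $k$ satisfies $\|F\|_2\le e^k\|F\|_1$ under the uniform probability measure.

The same inequality holds for polynomials of total degree at most $k$ on $[-1,1]^b$ with the uniform probability measure. To see this, substitute $z_a=\sum_{s=1}^q2^{-s}\epsilon_{a,s}$ with independent uniform signs, and let $q\to\infty$.

Let $v$ have order at most $d$, and let $\pi=\{B_1,\dots,B_b\}$ be optimal for $i$. Let $Q(z)$ be the expectation of $D_iv$ when each member of $B_a$ is present independently with probability $(1+z_a)/2$. Then
$$Q(z)=\sum_{R\ni i}c_R\prod_{a=1}^b\Big(\frac{1+z_a}2\Big)^{|R\cap B_a|}.$$
This polynomial has degree at most $d-1$. It is nonnegative on $[-1,1]^b$ because $D_iv\ge0$. Its even part $P(z)=\frac12(Q(z)+Q(-z))$ is also nonnegative there and has degree at most $2r$. Moreover,
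$$\Lambda_i(v)=\|P\|_1,\qquad\phi_i(v)=\frac12\int_{-1}^1P(t,\dots,t)\,dt\le\|P\|_\infty.$$

Expand $P$ in the orthonormal products of Legendre polynomials $L_\gamma$, indexed by $\gamma\in\mathbb Z_{\ge0}^b$ with $|\gamma|\le2r$. On the cube,
$$L_\gamma(z)^2\le\prod_a(2\gamma_a+1)\le3^{2r}.$$
The number of indices is $\binom{b+2r}{2r}\le\binom{2n}{2r}\le(en/r)^{2r}$. Cauchy–Schwarz and the norm inequality above give
$$\|P\|_\infty\le\Big(\frac{3en}r\Big)^r\|P\|_2\le\Big(\frac{3e^3n}r\Big)^r\|P\|_1.$$
Since $3e^3<61$, we obtain $\Lambda_i(v)\ge(r/(61n))^r\phi_i(v)$. Summing over $i$ proves the lower bound.

*Upper bound.* Put $m=n-1$ and define
$$f(s)=\Big(\frac{2s}m-1\Big)^{2r},\qquad v(S)=\sum_{s=0}^{|S|-1}f(s).$$
This game is monotone, and $D_iv(S)=f(|S|)$. It is a polynomial of degree $2r+1\le d$ in $|S|$. Since $\binom{|S|}k=\sum_{|R|=k}w_R(S)$ for $k\ge1$, it has order at most $d$.

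Let $X_t$ be binomial with parameters $m$ and $t$. By Jensen's inequality,
$$\frac{v(N)}n=\phi_i(v)=\int_0^1\mathbb E f(X_t)\,dt\ge\int_0^1(2t-1)^{2r}\,dt=\frac1{2r+1}.$$
For independent uniform signs $\epsilon_1,\dots,\epsilon_m$,
$$\beta_i(v)=m^{-2r}\,\mathbb E(\epsilon_1+\dots+\epsilon_m)^{2r}\le\frac{(2r-1)!!}{m^r}\le\Big(\frac rm\Big)^r.$$
The first inequality holds because every term with nonzero expectation has its $2r$ indices equal in pairs. The second is the arithmetic–geometric mean inequality for $1,3,\dots,2r-1$.

By Proposition 6, every $\varphi\in\mathcal G$ satisfies $\varphi\le\beta$. Since $2r+1\le3^r$ and $n\ge3$,
$$\frac{W(\varphi,v)}{v(N)}\le(2r+1)\Big(\frac r{n-1}\Big)^r\le\Big(\frac{5r}n\Big)^r.\qquad∎$$
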